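\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Communication Cost of Centralized Accuracy in Distributed and Recursive Estimation of Linear State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of sensors observes a Gaussian linear state-space process whose matrices depend on an unknown parameter. Since the sensors are dependent, an estimator that treats them separately is in general less accurate than a fusion center. We determine how much communication is needed to bring the excess error down to $\eps$. On any tree, the least rate on a link $e$ is $(\kappa_e/2)\log_2(1/\eps)+O(1)$ bits per slot, and such rates suffice on all links at once. The integer $\kappa_e$ is the noncommutative rank of the derivatives of the inverse spectral density across the link. This follows from explicit upper and lower bounds that hold for every $\eps\in(0,1]$. The lower bound applies to all interactive protocols. The upper bound is attained by a globally consistent recursive algorithm that sweeps the tree twice per block of measurements. We obtain similar results for single-sweep and broadcast networks, and we treat arbitrary networks up to a logarithmic factor. As an application, $m$ sensors that observe a common source in the unit square come within $\eps$ of the centralized Cram\'er--Rao bound with $O(\sqrt m\log(m/\eps))$ bit meters per slot.
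\end{abstract}

\section{Introduction}

Sensors that observe one physical field make dependent measurements. Often much of the information about a parameter of the field is carried by this dependence. The position of a random source, for example, shows up in the delays between the signals at different sensors, and no sensor can measure these delays alone. A fusion center that receives every measurement can use this information, but moving all the data is expensive.

Ram, Veeravalli and Nedi\'c \cite{RVN} proposed the incremental recursive prediction error (IRPE) algorithm for such networks. It distributes the recursive prediction error method \cite{Ljung} by passing only the current estimate from sensor to sensor, and it makes no use of the joint statistics. In their experiments a centralized estimator did better, and they asked for bounds that quantify the loss. We study this question with the estimator left free: how many bits must each link carry if the network is to be nearly as accurate as the fusion center?

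We attach an explicit function $F_e$ to each link $e$ of a tree. Every protocol with excess error $\eps$ has rate at least $F_e(1/\eps)-1/2$ on the link. A single recursive algorithm attains excess error $\eps$ with rate $F_e(K/\eps)$ on every link, where $K$ is polynomial in the size of the network and the signal-to-noise ratio. Moreover, $F_e(\lambda)=(\kappa_e/2)\log\lambda+O(1)$, where $\kappa_e$ is a noncommutative rank. This integer can stay bounded however large the network, the state and the parameter are.

Earlier work falls into three groups. The first concerns independent sensors. For these, recursive algorithms that attain the centralized Cram\'er--Rao bound are known \cite{KMP,KM}, as are lower bounds under a bit budget \cite{BHO}. The second concerns dependent data. Zhang and Berger \cite{ZB} and Han and Amari \cite{HA} constructed estimators from compressed memoryless data at two terminals. El Gamal and Lai \cite{EL} showed that centralized performance need not require the Slepian--Wolf rates. Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} found the interactive cost of estimating one correlation from unlimited samples, and Rahmani, Yassaee and Aref \cite{RYA} gave minimax bounds for covariance matrices. These results do not give the link rates at which a network of dependent sensors approaches the Cram\'er--Rao bound.

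The third group concerns the computation of a known function. Abelson \cite{Abelson} and Luo and Tsitsiklis \cite{LT} bounded the number of smooth real-valued messages by ordinary matrix ranks. Ranks of off-diagonal blocks also give the minimal state dimensions of a linear map computed along a line \cite{DV}. Yang, Grover and Kar \cite{YGK} studied the lossy computation of linear functions on trees.

Our contribution is a link-by-link characterization for any number of dependent sensors with memory, with no restriction on the form of the protocol. To our knowledge it is new for such networks even without memory. The main step is a nesting property (Lemma~\ref{lem:nest}). It shows that messages designed separately for each cut of a tree can be computed from one another. Several tools are borrowed. The matrix equation that defines $F_e$ comes from free probability \cite{HRS}. It is a regularized form of operator scaling \cite{GGOW}, and its relation to noncommutative rank is known \cite{HMS}. In the lower bound we condition on a variable that makes the sensors independent, as in \cite{BJKS}, and bound the spread of a bilinear form on a product set, in the spirit of \cite{Vidick}. The algorithm uses the counting behind the Bethe approximation \cite{YFW}, dithered quantization \cite{ZF}, and Le Cam's one-step estimator \cite{vdV}.

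Sections~\ref{sec:pf} and \ref{sec:not} give the problem and the notation. Section~\ref{sec:ov} outlines the method, and Section~\ref{sec:pre} collects the tools. The algorithm and the main results are in Section~\ref{sec:alg}. Section~\ref{sec:ext} covers other networks, Section~\ref{sec:app} treats sensors that observe a common source, and Section~\ref{sec:con} lists what remains open. The proofs are in the Appendix.

\section{Problem Formulation}
\label{sec:pf}

There are $m\ge2$ sensors and an unknown parameter $x\in\mathbb R^d$. In slot $k$, sensor $i$ measures $R_i(k)\in\mathbb R^p$, where
\begin{align}
\Theta(k+1)&=D(x)\Theta(k)+W(k),\nonumber\\
R_i(k)&=H_i(x)\Theta(k)+V_i(k).\label{eq:model}
\end{align}
The state $\Theta(k)\in\mathbb R^q$ describes the whole field, so the sensors may be coupled in any way. The sequences $W,V_1,\dots,V_m$ are independent zero-mean white Gaussian noises. The covariance of $W(k)$ may depend on $x$, and the measurements are scaled so that $\Cov(V_i(k))=I$. The process is stationary, and every sensor knows the model.

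Let $\Phi(\omega;x)$ be the $mp\times mp$ spectral density of the stacked measurements. The Fisher information per slot is the matrix $J(x)$ with entries
\[
J_{jk}(x)=\frac1{4\pi}\int_{-\pi}^{\pi}\tr\Big(\Phi^{-1}\frac{\partial\Phi}{\partial x_j}\Phi^{-1}\frac{\partial\Phi}{\partial x_k}\Big)\,d\omega .
\]
The parameter lies in a known set $X$. We assume the following throughout.
\begin{enumerate}
\item The set $X$ is compact and convex, with nonempty interior.
\item The matrices $D$, $H_i$ and $\Cov(W(k))$ are twice continuously differentiable near $X$, and $D(x)$ has spectral radius less than one on $X$.
\item Distinct points of $X$ give distinct spectral densities, and $J(x)$ is positive definite on $X$.
\end{enumerate}
We put $\beta=\max_{\omega,x}\|\Phi(\omega;x)\|$, so that $I\preceq\Phi\preceq\beta I$.

The sensors are the vertices of a connected graph whose edges are two-way links. A \emph{protocol} for $N$ slots has finitely many rounds and may use common randomness $\Omega$ that is independent of the data. In each round, each sensor sends each neighbor a binary string. The string is any measurable function of $\Omega$, the sensor's $N$ measurements and the strings it has received. It belongs to a prefix-free set determined by $\Omega$ and the earlier traffic on that link. This set may consist of the empty string alone. At the end, one designated sensor, the \emph{root}, outputs an estimate $\hat x_N$.

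Let $\rho_{e,N}(x)$ be the expected traffic per slot on link $e$, in both directions together. We measure it in nats, so one bit counts as $\log2$. Write $\|z\|_M^2=z^TMz$. The rates $(\rho_e)$ are \emph{$\eps$-achievable} at an interior point $x^*$ of $X$ if, for every $\eta>0$, there are a neighborhood $\mathcal B$ of $x^*$ and a sequence of protocols with
\begin{align}
\limsup_{N\to\infty}\ \sup_{x\in\mathcal B}\ N\,\E_x\|\hat x_N-x\|^2_{J(x^*)}&\le d+\eps+\eta,\label{eq:ach}\\
\limsup_{N\to\infty}\ \sup_{x\in\mathcal B}\ \rho_{e,N}(x)&\le\rho_e+\eta\qquad\text{for all }e.\nonumber
\end{align}
The centralized Cram\'er--Rao bound for the left side of (\ref{eq:ach}) is $d$. Thus $\eps$ is the excess error due to limited communication.

As in \cite{RVN}, an algorithm is \emph{recursive} if the number of values stored at each sensor does not grow with time. In \cite{RVN} sensors are forbidden to share measurements. We allow any message and charge for its length.

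\section{Notation}
\label{sec:not}

The set of sensors is $\I$. A \emph{cut} is a nonempty proper subset $U\subset\I$, and $U^c$ is its complement. For a matrix $M$ whose rows and columns are grouped by sensor, $M^{U,U'}$ is the submatrix with rows in $U$ and columns in $U'$. Vectors and matrices indexed by part of $\I$ are padded with zeros when we add or compare them. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a tuple $B=(B_\ell)$ we put $\|B\|_F^2=\sum_\ell\|B_\ell\|_F^2$.

Let $r=(r_1,\dots,r_m)$ collect the measurements of $n$ consecutive slots, and let $C_n(x)$ be its covariance. Then $I\preceq C_n\preceq\beta I$. We write $\partial_\ell$ for the derivative at $x$ along the $\ell$th column of $J(x)^{-1/2}$, and define
\[
A_\ell(\omega;x)=-\partial_\ell\Phi^{-1},\qquad A_{\ell,n}(x)=-\partial_\ell C_n^{-1},\qquad \ell=1,\dots,d.
\]
The corresponding $d$-tuples are $A(\omega;x)$ and $A_n(x)$.

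\section{Algorithm Overview}
\label{sec:ov}

\subsection{Cost function}

We use the joint likelihood. The gradient of its logarithm, multiplied by $J(x)^{-1/2}$, is the normalized score
\begin{equation}
S=Q(r)-\E_xQ(r),\qquad Q_\ell(r)=\tfrac12r^TA_{\ell,n}(x)\,r .\label{eq:score}
\end{equation}
Roughly, a network has excess error $\eps$ when it can compute $S$ with mean square error $\eps n$. Terms of $Q$ that involve one sensor cost almost nothing, since they can be summed over a long block before they are sent. The cost lies in the bilinear terms between the two sides of a cut.

\subsection{Overview of the procedure}

Suppose two parties hold vectors $u$ and $v$ and exchange approximations $\hat u$ and $\hat v$. Each term of $u^TB\hat v+\hat u^TBv-\hat u^TB\hat v$ is then known to one of them, and the sum differs from $u^TBv$ by $(u-\hat u)^TB(v-\hat v)$. Only the product of the two errors matters. One party can therefore be coarse in the directions where the other is precise.

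We choose the precisions on the two sides of each cut by solving a matrix equation. On a tree, each side is itself a network, and the sensor at the end of a link knows the data behind it only through other messages. Lemma~\ref{lem:nest} shows that those messages are precise enough in every direction that is needed.

\section{Preliminaries}
\label{sec:pre}

The three lemmas of this section are proved in Appendix~\ref{app:lem}.

\subsection{The matrix Dyson equation}

For a positive definite matrix $\Sigma$, let $\varphi(\Sigma)=\tr(\Sigma-I)-\log\det\Sigma\ge0$. For a tuple $B$ of complex matrices of one size and $\lambda>0$, define
\begin{equation}
\Psi_B(\lambda)=\frac12\min_{\Sigma,\Sigma'\succ0}\Big\{\varphi(\Sigma)+\varphi(\Sigma')+\lambda\sum_\ell\tr(\Sigma B_\ell\Sigma'B_\ell^*)\Big\}.\label{eq:psi}
\end{equation}
In terms of $P=\Sigma^{-1}$ and $P'=\Sigma'^{-1}$, the stationarity conditions are
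\begin{equation}
P=I+\lambda\sum_\ell B_\ell P'^{-1}B_\ell^*,\qquad P'=I+\lambda\sum_\ell B_\ell^*P^{-1}B_\ell .\label{eq:dyson}
\end{equation}
This is a matrix Dyson equation. Its unique solvability is known \cite{HRS}; we include a short proof because we need the iteration in it.

\begin{lemma}\label{lem:dyson}
The following statements hold.
\begin{enumerate}
\item Equation (\ref{eq:dyson}) has exactly one positive definite solution. It gives the minimizer in (\ref{eq:psi}), and it is real if $B$ is real.
\item The numbers $\tr(I-P^{-1})$, $\tr(I-P'^{-1})$ and $\lambda\sum_\ell\tr(P^{-1}B_\ell P'^{-1}B_\ell^*)$ have a common value $\nu$, and $2\Psi_B(\lambda)=\log\det P+\log\det P'-\nu$.
\item As a function of $\log\lambda$, $\Psi_B$ is convex, with derivative $\nu/2$.
\item $\Psi_B$ is invariant under unitary changes of basis on either side and additive over direct sums. Also,
\[
|\Psi_B(\lambda)-\Psi_{\tilde B}(\lambda)|\le\tfrac\lambda2\|B-\tilde B\|_F\,(\|B\|_F+\|\tilde B\|_F).
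\]
\end{enumerate}
\end{lemma}

Now fix $\lambda$ and a tuple $A$ of Hermitian matrices grouped by sensor. For a cut $U$, let $P_U$ be the matrix $P$ that solves (\ref{eq:dyson}) for $B=A^{U,U^c}$. By symmetry, the matching $P'$ is $P_{U^c}$.

\begin{lemma}[Nesting]\label{lem:nest}
If $U\subseteq U'$ are cuts, then $(P_{U'})^{U,U}\preceq P_U$ and $P_U^{-1}\preceq P_{U'}^{-1}$.
\end{lemma}

\subsection{Noncommutative rank}

The \emph{noncommutative rank} of $B$ is the least value of $\codim\mathcal S+\codim\mathcal T$ over pairs of subspaces such that $u^*B_\ell v=0$ for all $u\in\mathcal S$, $v\in\mathcal T$ and $\ell$. We use the following known result; see \cite{FR,GGOW,IQS}.

\begin{theorem}\label{thm:nc}
The noncommutative rank of $B$ is the maximum of $k^{-1}\rank\sum_\ell B_\ell\otimes M_\ell$ over all $k\ge1$ and all complex $k\times k$ matrices $M_\ell$.
\end{theorem}

For matrices with rational entries, it can be computed in polynomial time \cite{GGOW,IQS}.

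\subsection{The cost of a cut}

For a cut $U$, define
\begin{equation}
F_U(\lambda;x)=\frac1{2\pi}\int_{-\pi}^{\pi}\Psi_{A(\omega;x)^{U,U^c}}(\lambda)\,d\omega .\label{eq:F}
\end{equation}
Let $\kappa_U(x)$ be the maximum over $\omega$ of the noncommutative rank of $A(\omega;x)^{U,U^c}$. Both are unchanged when $U$ is replaced by $U^c$. Removing a link $e$ from a tree defines a cut, and we write $F_e$ and $\kappa_e$ for it.

\begin{lemma}\label{lem:F}
The following statements hold.
\begin{enumerate}
\item For each $\lambda$, $F_U$ is continuous in $x$. As $n\to\infty$, $n^{-1}\Psi_{A_n(x)^{U,U^c}}(\lambda)\to F_U(\lambda;x)$ and $n^{-1}\Cov_x(S)\to I$, uniformly on $X$.
\item For $\lambda,t\ge1$ we have $F_U(\lambda;x)\le\frac{\kappa_U}2\log(d\lambda)+\frac12$ and $F_U(t\lambda;x)\le F_U(\lambda;x)+\frac{\kappa_U}2\log t$.
\item For each $x$, $F_U(\lambda;x)=\frac{\kappa_U}2\log\lambda+O(1)$ as $\lambda\to\infty$.
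\end{enumerate}
\end{lemma}

\subsection{Dithered quantization}

To send a real number $z$, a sensor takes a fresh variable $\delta$ from $\Omega$, uniform on $[-\frac12,\frac12]$, and sends the integer $k$ nearest to $z+\delta$. The receiver forms $[z]=k-\delta$. Given the whole process (\ref{eq:model}) and all earlier dithers, the error $[z]-z$ is uniform on $[-\frac12,\frac12]$ \cite{ZF}. Hence the quantization errors are independent of each other and of the process.

Suppose $\E|z|+1\le\mu$, so that $\E|k|\le\mu$. We send the sign of $k$, then the $\lceil\log_2\mu\rceil$ lowest bits of $|k|$, and then the rest of $|k|$ in unary. This code is prefix-free. Its expected length is at most $\log_2\mu+4$ bits, that is,
\begin{equation}
\log(16\mu)\ \text{nats}.\label{eq:code}
\end{equation}

\section{Two-Sweep Recursive Algorithm}
\label{sec:alg}

Let the network be a tree. Fix $\eps\in(0,1]$ and put
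\begin{equation}
\lambda=5\beta^2m^9p/\eps,\qquad K=2^{40}\beta^6m^{17}p .\label{eq:K}
\end{equation}
We have not tried to optimize these constants. Time is divided into blocks of $n\ge2q+1$ slots. In each block all sensors know a \emph{design point} $y\in X$. The form $Q$, the score $S$ and the matrices $P_U$ are computed from $A_n(y)$.

For neighbors $u$ and $v$, let $U_{uv}$ be the set of sensors on $u$'s side of their link, and put $P_{uv}=P_{U_{uv}}$. The message from $u$ to $v$ is an approximation $\hat r_{uv}$ of the measurements of $U_{uv}$. Block $b$ is processed in three steps.

\begin{enumerate}
\item \emph{Messages.} Let $t_j$ and $f_j$ be the eigenvalues and orthonormal eigenvectors of $P_{uv}$. Sensor $u$ forms
\begin{equation}
z_{uv}=r_u+\sum_{w\sim u,\ w\ne v}\hat r_{wu},\qquad
\hat r_{uv}=\sum_{j:\ t_j\ge2}t_j^{-1/2}\big[\,t_j^{1/2}f_j^Tz_{uv}\big]f_j,\label{eq:msg}
\end{equation}
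where $w\sim u$ means that $w$ is a neighbor of $u$. It sends the quantized coefficients to $v$. One sweep toward the root and one sweep back produce all the messages.

\item \emph{Score.} Each term of
\begin{equation}
\hat Q=\sum_{v\in\I}Q\Big(r_v+\sum_{w\sim v}\hat r_{wv}\Big)-\sum_{\text{links }\{u,v\}}Q(\hat r_{uv}+\hat r_{vu})\label{eq:bethe}
\end{equation}
is known to some sensor. The terms are added along the tree toward the root, and the $d$ partial sums are quantized at each hop. They can travel with the next block. The root subtracts $\E_y\hat Q$ and calls the result $T$.

\item \emph{Update.} With $G=\E_y[TS^T]$, the root computes
\begin{equation}
\xi_b=y+J(y)^{-1/2}G^{-1}T,\qquad x_b=x_{b-1}+\frac1b(\xi_b-x_{b-1}).\label{eq:update}
\end{equation}
\end{enumerate}
The estimate after $N$ slots is $\hat x_N=x_{\lfloor N/n\rfloor}$.

It remains to choose the design point. In each block, the first $2q+1$ measurements of every sensor are quantized and forwarded to the root. If $\tilde r$ is the resulting vector, the root keeps the running average $\hat\Gamma$ of $\tilde r\tilde r^T-I/12$. Blocks are grouped into epochs, and epoch $i$ has $i^2$ blocks. The first design point $y_1$ is arbitrary. At the start of epoch $i\ge2$, the root minimizes $\|\hat\Gamma-C_{2q+1}(y)\|_F$ over an $i^{-2}$-net of $X$. It announces the minimizer $y_i$ with $O(\log i)$ bits per link.

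The sensors store a bounded number of blocks and the design point, and the root also stores two running averages. The algorithm is therefore recursive.

\subsection{Convergence result}

\begin{theorem}\label{thm:up}
Let the network be a tree, and let $\eps\in(0,1]$ and $\eta>0$. For every sufficiently large $n$, the algorithm (\ref{eq:msg})--(\ref{eq:update}) is well defined and has the following properties.
\begin{enumerate}
\item Its error satisfies
\[
\limsup_{N\to\infty}\ \sup_{x\in X}\ N\,\E_x\|\hat x_N-x\|_{J(x)}^2\le d+\eps .
\]
\item On every link $e$,
\[
\limsup_{N\to\infty}\ \sup_{x\in X}\ \big(\rho_{e,N}(x)-F_e(K/\eps;x)\big)\le\eta .
\]
\end{enumerate}
In particular, the rates $F_e(K/\eps;x^*)$ are $\eps$-achievable at every interior point $x^*$.
\end{theorem}

The convergence is global. The algorithm needs no good starting point, and local minima of the likelihood do not affect it. The proof is in Appendix~\ref{app:up}.

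\subsection{Communication requirements}

The next theorem holds on every network and for every protocol, recursive or not. It is proved in Appendix~\ref{app:low}.

\begin{theorem}\label{thm:low}
If the rates $(\rho_e)$ are $\eps$-achievable at $x^*$, then every cut $U$ satisfies
\[
\sum_{e\text{ joining }U\text{ to }U^c}\rho_e\ \ge\ \sup_{\lambda>0}\Big\{F_U(\lambda;x^*)-\frac{\lambda\eps}2\Big\}\ \ge\ F_U(1/\eps;x^*)-\frac12 .
\]
\end{theorem}

Theorems~\ref{thm:up} and \ref{thm:low} and Lemma~\ref{lem:F} together give our main result.

\begin{corollary}\label{cor:main}
Let the network be a tree and let $\eps\in(0,1]$. Let $\rho_e^*(\eps)$ be the infimum of $\rho_e$ over the rates that are $\eps$-achievable at $x^*$, with no limit on the other links. Then
\begin{equation}
F_e(1/\eps;x^*)-\tfrac12\ \le\ \rho_e^*(\eps)\ \le\ F_e(K/\eps;x^*),\label{eq:main}
\end{equation}
and the upper bounds are achievable on all links at once. The two bounds differ by at most $\frac12+\frac{\kappa_e}2\log K$. As $\eps\to0$,
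\[
\rho_e^*(\eps)=\frac{\kappa_e(x^*)}2\log\frac1\eps+O(1).
\]
\end{corollary}

\subsection{Centralized versus distributed: Tradeoff}

If $\kappa_e=0$, link $e$ needs no rate at all. Otherwise no finite rate on that link gives the centralized accuracy. Asymptotically, each division of the excess error by four costs $\kappa_e$ more bits per slot. Apart from the gap in (\ref{eq:main}), extra rate on other links cannot replace these bits.

The ordinary rank would give a wrong answer. Let two sensors observe $\Theta(k)+V_1(k)$ and $O(x)\Theta(k)+V_2(k)$. Here $\Theta$ is standard white noise in $\mathbb R^3$, and $O(x)$ is an unknown small rotation. The off-diagonal block of $\Phi^{-1}$ is $-O(x)^T/3$. Up to an orthogonal factor, its derivatives span the skew-symmetric $3\times3$ matrices, all of which have rank at most two. If two nonzero subspaces annihilate all these matrices, then both are lines. The noncommutative rank is therefore three, and the link needs $\frac32\log(1/\eps)+O(1)$ nats per slot.

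\section{Extensions}
\label{sec:ext}

The results of this section are proved in Appendix~\ref{app:ext}. We fix $x^*$ and $\eps\in(0,1]$, and omit $x^*$ from the notation.

\subsection{Networks with cycles}

On any network, the cut conditions of Theorem~\ref{thm:low} are close to sufficient.

\begin{theorem}\label{thm:graph}
Suppose that, for every cut $U$, the rates $\rho_e$ of the links joining $U$ to $U^c$ sum to at least $F_U(2^{17}K/\eps)$. Then the rates $(c\rho_e)$ are $\eps$-achievable, where $c=2$ on a cycle and $c=O(\log m)$ on any network.
\end{theorem}

\subsection{A single sweep}

In an incremental scheme, data flow in one direction. Let $U$ be the side of a tree link $e$ that does not contain the root, and define
\[
F_e^{\to}(\lambda)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\det\Big(I+\lambda\sum_\ell A_\ell^{U,U^c}A_\ell^{U^c,U}\Big)d\omega,\qquad
\kappa_e^{\to}=\max_\omega\ \rank\big[A_1^{U,U^c}\ \cdots\ A_d^{U,U^c}\big].
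\]

\begin{theorem}\label{thm:one}
Suppose the rate away from the root must be zero on every link of a tree. Then Corollary~\ref{cor:main} holds with $F_e^\to$ and $\kappa_e^\to$ in place of $F_e$ and $\kappa_e$.
\end{theorem}

\subsection{Broadcast networks}

Suppose every message is heard by all sensors and is counted once. Let $A_\ell^{[ij]}$ be $A_\ell$ with all blocks except the $(i,j)$ block set to zero. Define $F_*$ and $\kappa_*$ as $F_U$ and $\kappa_U$ were defined, but from the tuple $(A_\ell^{[ij]}:i\ne j,\ 1\le\ell\le d)$.

\begin{theorem}\label{thm:bc}
The infimum of the $\eps$-achievable total rates of a broadcast network lies between $\frac12F_*(1/\eps)-\frac12$ and $\frac12F_*(K/\eps)$. It equals $\frac{\kappa_*}4\log\frac1\eps+O(1)$.
\end{theorem}

For scalar sensors, join $i$ and $j$ when the gradient in $x$ of the $(i,j)$ entry of $\Phi^{-1}$ is nonzero at some frequency. By K\H{o}nig's theorem, $\kappa_*$ is the size of a maximum matching in the bipartite double cover of this graph. Hence $\kappa_*/2$ is the fractional vertex cover number of the graph.

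\section{Application}
\label{sec:app}

\subsubsection*{Source model}
Suppose the field is driven by $s$ random sources. That is, $W(k)=B(x)w(k)$, where $B$ is twice continuously differentiable and $w$ is standard white noise in $\mathbb R^s$. Then $\Phi=I+LL^*$, where $L(\omega;x)$ is the $mp\times s$ transfer matrix from the sources to the sensors. The gas leak of \cite{RVN} has this form, with $s=1$ and $d=2$. Its insulated room gives $D$ an eigenvalue equal to one, so our stability assumption requires a positive rate of ventilation.

\subsubsection*{Rates on a link}
Put $g=\Phi^{-1}L=L(I+L^*L)^{-1}$ and $h_\ell=\Phi^{-1}\partial_\ell L=\partial_\ell L-gL^*\partial_\ell L$. Then
\[
A_\ell^{U,U^c}=h_{\ell,U}\,g_{U^c}^*+g_U\,h_{\ell,U^c}^*,
\]
where a subscript $U$ selects the rows in $U$. These matrices vanish on the orthogonal complements of the columns of $g_U$ and $g_{U^c}$. Thus $\kappa_U\le2s$ for every cut, whatever $m$, $q$ and $d$ are.

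Suppose that, at some frequency, the matrix $[L\ \partial_1L\ \cdots\ \partial_dL]$ has full column rank on each side of a link $e$. The same then holds for $[g\ h_1\ \cdots\ h_d]$. So $A_\ell^{U,U^c}$ has rank $2s$, and its range is spanned by the columns of $g_U$ and $h_{\ell,U}$. It follows that
\[
\kappa_e=2s,\qquad\kappa_e^\to=(d+1)s .
\]
The return sweep thus lowers the leading term of the rate by the factor $(d+1)/2$, and further sweeps do not lower it. For one source at an unknown point of the plane, such a link needs $\log_2(1/\eps)+O(1)$ bits per slot. A single sweep needs $\frac32\log_2(1/\eps)+O(1)$.

\subsubsection*{Cost of the whole network}
By Theorem~\ref{thm:up} and Lemma~\ref{lem:F}, the rate $s\log(dK/\eps)+\frac12$ suffices on every link of any spanning tree. Fix $s$, $p$ and $d$, and suppose the spectral density of each single sensor is bounded by a constant. Then $\beta=O(m)$, and this rate is $O(\log(m/\eps))$. Any $m$ points in the unit square have a spanning tree of length $O(\sqrt m)$. The total cost is therefore
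\[
O\big(\sqrt m\,\log(m/\eps)\big)\ \text{bit meters per slot}.
\]
In \cite{RVN}, the cost of the IRPE algorithm is put at $O(\sqrt m\log m)$ and that of a fusion center at $O(m)$. So a budget of the same order as that of the IRPE algorithm is enough to come within $1/m$ of the centralized bound.

\section{Conclusions}
\label{sec:con}

On a tree, the communication needed for nearly centralized accuracy is determined one link at a time. Its leading coefficient is a noncommutative rank, and linear processing with scalar quantizers in two sweeps attains it.

Three questions remain. First, we have not found the constant term of $\rho_e^*(\eps)$, and our value of $K$ is too large to guide a practical design. Second, on networks with cycles we know the leading coefficient only up to the factor in Theorem~\ref{thm:graph}. Third, our links are fixed and free of errors, and it would be useful to know what changes when they are not.

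\appendix

\subsection{Proofs of the Lemmas}
\label{app:lem}

\subsubsection{Proof of Lemma~\ref{lem:dyson}}
The function $\varphi$ tends to infinity at the boundary of the positive definite cone and at infinity. So the minimum in (\ref{eq:psi}) is attained, and it solves (\ref{eq:dyson}). For any solution, multiply the two equations by $P^{-1}$ and $P'^{-1}$ and take traces. This shows that the three numbers in part 2 agree. Substituting in (\ref{eq:psi}) gives the formula for $\Psi_B$.

Start from $P_0=I$ and iterate
\begin{equation}
P_k'=I+\lambda\sum_\ell B_\ell^*P_k^{-1}B_\ell,\qquad P_{k+1}=I+\lambda\sum_\ell B_\ell P_k'^{-1}B_\ell^* .\label{eq:iter}
\end{equation}
The map $P_k\mapsto P_{k+1}$ preserves order. Hence $P_k$ increases and stays below the first component of every solution. Its limit gives a solution $(P_\infty,P'_\infty)$, and every solution satisfies $P\succeq P_\infty$ and $P'\preceq P_\infty'$. Then
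\[
\tr(I-P^{-1})\ge\tr(I-P_\infty^{-1})=\tr(I-P_\infty'^{-1})\ge\tr(I-P'^{-1}).
\]
The two ends are equal, so $P=P_\infty$ and $P'=P'_\infty$. The iteration is real when $B$ is real. This proves parts 1 and 2.

For part 3, take the minimizers at $\lambda_0$ and $\lambda_1$. Write $\Sigma_0=MM^*$ and $\Sigma_1=Me^{\Lambda}M^*$ with $\Lambda$ real and diagonal, and put $\Sigma_t=Me^{t\Lambda}M^*$. Define $\Sigma_t'$ in the same way, and put $\lambda_t=\lambda_0^{1-t}\lambda_1^t$. Along this path the objective is an affine function of $t$ plus a nonnegative combination of exponentials. It is therefore convex in $t$, and $\Psi_B$ is convex in $\log\lambda$. Using the minimizer at $\lambda$ as a test point gives $\Psi_B(e^t\lambda)\le\Psi_B(\lambda)+\frac\nu2(e^t-1)$ for all real $t$. Together with convexity, this shows that the derivative exists and equals $\nu/2$.

Unitary invariance is clear. A direct sum of solutions of (\ref{eq:dyson}) is a solution, which gives additivity. Finally, the minimizers satisfy $\Sigma,\Sigma'\preceq I$. On that set the map $B\mapsto(\Sigma^{1/2}B_\ell\Sigma'^{1/2})_\ell$ is a contraction in Frobenius norm, which gives the last inequality. \hfill$\blacksquare$

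\subsubsection{Proof of Lemma~\ref{lem:nest}}
If $M\succ0$ and $\iota$ is a coordinate inclusion, then $M^{1/2}\iota(\iota^*M\iota)^{-1}\iota^*M^{1/2}$ is an orthogonal projection. Hence
\begin{equation}
M^{U,U}\preceq Y\quad\Longrightarrow\quad Y^{-1}\preceq M^{-1},\label{eq:schur}
\end{equation}
where $Y^{-1}$ is padded with zeros. So the second claim follows from the first.

Put $Z=U^c$ and $Z'=U'^c\subseteq Z$. Run (\ref{eq:iter}) for the cut $U'$. We show by induction that $(P_k)^{U,U}\preceq P_U$. This holds for $P_0=I$. If it holds for $k$, then $P_U^{-1}\preceq P_k^{-1}$ by (\ref{eq:schur}), and so
\[
P_k'\succeq I+\lambda\sum_\ell A_\ell^{Z',U}P_U^{-1}A_\ell^{U,Z'}=(P_Z)^{Z',Z'} .
\]
A second use of (\ref{eq:schur}) gives $P_k'^{-1}\preceq P_Z^{-1}$. Therefore
\[
(P_{k+1})^{U,U}=I+\lambda\sum_\ell A_\ell^{U,Z'}P_k'^{-1}A_\ell^{Z',U}\preceq I+\lambda\sum_\ell A_\ell^{U,Z}P_Z^{-1}A_\ell^{Z,U}=P_U .
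\]
Since $P_k\to P_{U'}$, the lemma follows. \hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:F}}
Let $\tilde C_n$ be the block circulant matrix whose Fourier blocks are $\Phi(2\pi k/n;x)$. The autocovariances and their derivatives decay exponentially, uniformly on $X$. Hence $C_n-\tilde C_n$ and its derivatives have Frobenius norm $O(1)$. Both matrices lie between $I$ and $\beta I$, and their derivatives have bounded operator norm. Since $A_{\ell,n}=C_n^{-1}(\partial_\ell C_n)C_n^{-1}$, replacing $C_n$ by $\tilde C_n$ changes $A_n$ by $O(1)$ in Frobenius norm. Also $\|A_n\|_F=O(\sqrt n)$.

By Lemma~\ref{lem:dyson}, this replacement changes $\Psi$ by $O(\sqrt n)$. It changes $\Cov_x(S_\ell,S_{\ell'})=\frac12\tr(A_{\ell,n}C_nA_{\ell',n}C_n)$ by the same order. The discrete Fourier transform acts on each sensor separately, and it turns the circulant matrices into direct sums over frequencies. After division by $n$, both quantities become Riemann sums of functions that are continuous in $(\omega,x)$. This proves part 1.

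For part 2, fix $\omega$ and put $B=A(\omega;x)^{U,U^c}$. Take subspaces $\mathcal S$ and $\mathcal T$ that attain the noncommutative rank. For $0<\tau\le1$, let $\Sigma$ equal $1$ on $\mathcal S$ and $\tau$ on $\mathcal S^\perp$, and define $\Sigma'$ from $\mathcal T$ in the same way. Then
\[
2\Psi_B(\lambda)\le\kappa_U\log(1/\tau)+\lambda\tau\|B\|_F^2 .
\]
Since $\Phi\succeq I$, we have $\|B\|_F^2\le\frac12\sum_\ell\tr(A_\ell\Phi A_\ell\Phi)$, and the right side has mean $d$ over $\omega$. The choice $\tau=1/(d\lambda)$ gives the first bound. A convex function of $\log\lambda$ that obeys this bound has slope at most $\kappa_U/2$, which gives the second.

For part 3 we need a lower bound, and we may assume $\kappa=\kappa_U\ge1$. By Theorem~\ref{thm:nc}, there are $k\times k$ matrices $M_\ell$ such that
\[
\hat B(\omega)=\sum_\ell A_\ell(\omega;x)^{U,U^c}\otimes M_\ell
\]
has a minor $\Delta(\omega)$ of order $k\kappa$ that is nonzero at some frequency. Scale them so that $\sum_\ell\|M_\ell\|_F^2\le k$. Test (\ref{eq:psi}) for the single matrix $\hat B$ at $\Sigma\otimes I$ and $\Sigma'\otimes I$. The Cauchy--Schwarz inequality gives $\Psi_{\hat B}\le k\Psi_B$.

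By the singular value decomposition and additivity, $2\Psi_{\hat B}(\lambda)$ is a sum of nonnegative terms, one for each singular value $\sigma$. For $\sigma>0$ the term is
\[
\min_{a,b>0}\{a+b-2-\log(ab)+\lambda\sigma^2ab\}\ge\log(\lambda\sigma^2)-1 .
\]
The product of the $k\kappa$ largest singular values is at least $|\Delta(\omega)|$. Hence
\[
2\Psi_B(\lambda)\ge\kappa(\log\lambda-1)+\frac2k\log|\Delta(\omega)| .
\]
The function $\Delta$ is real analytic on the circle and is not identically zero. So $\log|\Delta|$ is integrable, and part 3 follows. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:up}}
\label{app:up}

We first fix the design point $y$ and bound the error and the length of the messages. We then analyze one block, and finally the sequence of epochs. Until $n$ is fixed, constants in $O(\cdot)$ do not depend on $n$, $x$ or $y$. We write $A_\ell$ for $A_{\ell,n}(y)$.

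\subsubsection{Error of the messages}
Let $a_{uv}=r_{U_{uv}}-\hat r_{uv}$. This is a linear function of $r$ and the quantization errors. For a centered random vector $Y$, put $\sigma(Y)=\|\Cov(Y)\|^{1/2}$. This is a norm, and $\sigma(MY)\le\|M\|\sigma(Y)$. We claim that, under every $x$,
\begin{equation}
\sigma\big(P_{uv}^{1/2}a_{uv}\big)\le\sqrt{2\beta}\,|U_{uv}| .\label{eq:err}
\end{equation}

Write $P=P_{uv}$. Let $E$ be the projection onto the span of the $f_j$ with $t_j\ge2$. Let $\zeta=\sum_j\zeta_jf_j$, where $\zeta_j$ are the quantization errors in (\ref{eq:msg}). Then $\hat r_{uv}=Ez_{uv}+P^{-1/2}\zeta$ and $z_{uv}=r_{U_{uv}}-\sum_wa_{wu}$, with $w$ ranging over the neighbors of $u$ other than $v$. Therefore
\[
P^{1/2}a_{uv}=\Big(P^{1/2}(I-E)r_{U_{uv}}-\zeta\Big)+E\sum_w\big(P^{1/2}P_{wu}^{-1/2}\big)P_{wu}^{1/2}a_{wu}.
\]
The first term has covariance at most $2\beta(I-E)+E/12\preceq2\beta I$. Since $U_{wu}\subset U_{uv}$, Lemma~\ref{lem:nest} gives $\|P^{1/2}P_{wu}^{-1/2}\|\le1$. As $|U_{uv}|=1+\sum_w|U_{wu}|$, induction proves (\ref{eq:err}). In particular,
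\begin{equation}
\Cov(a_{uv})\preceq2\beta m^2P_{uv}^{-1}.\label{eq:cov}
\end{equation}

\subsubsection{Error of the score}
In (\ref{eq:bethe}), the argument of $Q$ is $r-\sum_{w\sim v}a_{wv}$ for a sensor $v$, and $r-a_{uv}-a_{vu}$ for a link $\{u,v\}$. Expand each quadratic form. A tree has one more sensor than it has links, so $Q(r)$ remains once. Each $a_{uv}$ occurs in one sensor term and one link term, so all terms that involve only one error vector cancel. We are left with
\begin{equation}
\hat Q_\ell-Q_\ell(r)=\sum_v\ \sum_{\substack{u,w\sim v\\u<w}}a_{uv}^TA_\ell a_{wv}-\sum_{\{u,v\}}a_{uv}^TA_\ell a_{vu}.\label{eq:rem}
\end{equation}
There are at most $\binom{m-1}2+m-1\le m^2/2$ terms. Each has the form $a^TA_\ell a'$, where $a$ and $a'$ are the errors for disjoint cuts $U$ and $U'$.

Both errors are linear in a vector $\gamma$ of independent standardized variables, each Gaussian or uniform. Their fourth moments are at most $3$, so $\Var(\gamma^TM\gamma)\le2\|M\|_F^2$ for every $M$. Since $U'\subseteq U^c$, Lemma~\ref{lem:nest} gives $P_{U'}^{-1}\preceq P_{U^c}^{-1}$. With (\ref{eq:cov}) and Lemma~\ref{lem:dyson}, we obtain
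\[
\sum_\ell\Var(a^TA_\ell a')\le2(2\beta m^2)^2\sum_\ell\tr\big(P_U^{-1}A_\ell^{U,U^c}P_{U^c}^{-1}A_\ell^{U^c,U}\big)=\frac{8\beta^2m^4\nu}{\lambda}.
\]
Here $\nu$ is at most the dimension of the smaller side, so $\nu\le mpn/2$. The triangle inequality and (\ref{eq:K}) now give
\begin{equation}
\tr\Cov\big(\hat Q-Q(r)\big)\le\frac{\beta^2m^9pn}{\lambda}=\frac{\eps n}5 .\label{eq:loss}
\end{equation}

\subsubsection{Length of the messages}
By (\ref{eq:err}) and $P_{wu}\succeq I$, we have $\sigma(z_{uv})\le\sqrt{2\beta}(m-1)$. So (\ref{eq:code}) applies to the $j$th coefficient with $\mu=m\sqrt{2\beta t_j}$. That coefficient costs at most $\frac12\log t_j+\frac12\log(512\beta m^2)$.

Let $\Psi$ and $\nu$ refer to the cut $U_{uv}$. Since $\nu=\sum_j(1-1/t_j)$, at most $2\nu$ coefficients are sent in each direction. By parts 2 and 3 of Lemma~\ref{lem:dyson}, the expected length of the two messages is at most
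\begin{align}
&\tfrac12\log\det P_{uv}+\tfrac12\log\det P_{vu}+2\nu\log(512\beta m^2)\nonumber\\
&\qquad=\Psi(\lambda)+\tfrac\nu2\log K_0\ \le\ \Psi(K_0\lambda)\ \le\ \Psi(K/\eps),\label{eq:len}
\end{align}
where $K_0=\exp(1)\,(512\beta m^2)^4$. The partial sums in Step 2 have mean absolute value $O(n)$, so they cost $O(\log n)$. The samples for $\hat\Gamma$ cost $O(1)$. By Lemma~\ref{lem:F}, the expected traffic of a block on link $e$ is at most
\begin{equation}
n\big(F_e(K/\eps;y)+\eta\big)\label{eq:blockrate}
\end{equation}
for all $x$ and $y$, once $n$ is large.

\subsubsection{A fixed design point}
First let $x=y$. Then $T=S+Z$, where $Z$ is centered and $\E\|Z\|^2\le\eps n/5+O(1)$ by (\ref{eq:loss}). Also $\Lambda:=\Cov(S)=n(I+o(1))$. The Cauchy--Schwarz inequality gives $\|G/n-I\|\le\sqrt{\eps/5}+o(1)<\frac12$. So $G$ is invertible and $\|G^{-1}\|\le2/n$.

Let $Z^\perp$ be the residual of $Z$ after linear regression on $S$. Then $G^{-1}T=\Lambda^{-1}S+G^{-1}Z^\perp$, and the two terms are uncorrelated. Hence
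\begin{equation}
n\,\E_y\|\xi_b-y\|_{J(y)}^2\le d+\tfrac45\eps+o(1).\label{eq:oneblock}
\end{equation}

Now let $x$ be arbitrary. The derivative of $\E_xT$ at $x=y$ is $GJ(y)^{1/2}$. So $\E_x\xi_b$ has value $y$ and derivative $I$ at $x=y$.

By (\ref{eq:err}) and $C_n\succeq I$, the linear maps from $r$ and the quantization errors to the $\hat r_{uv}$ have norm $O(1)$. Each component of $\xi_b$ is therefore a constant, plus a quadratic form in $O(n)$ variables whose matrix has norm $O(1/n)$, plus independent noise from Step 2. This has three consequences.
\begin{itemize}
\item The second derivatives of $\E_x\xi_b$ are $O(1)$, so $\E_x\xi_b=x+O(\|x-y\|^2)$.
\item The covariance of $\xi_b$ under $x$ differs from that under $y$ by $O(\|x-y\|/n)$.
\item For $b'\ne b$, the covariance between $\xi_b$ and $\xi_{b'}$ is $O(n^{-2}\|C_{bb'}\|_F^2)$, where $C_{bb'}$ is the cross-covariance of the two blocks of measurements.
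\end{itemize}
Exponential decay gives $\sum_{b'\ne b}\|C_{bb'}\|_F^2=O(1)$. With (\ref{eq:oneblock}), it follows that for large $n$ and any $k$ consecutive blocks,
\begin{equation}
n\,\E_x\Big\|\sum_b(\xi_b-\E_x\xi_b)\Big\|_{J(x)}^2\le k\big(d+\eps+O(\|x-y\|)\big).\label{eq:kblocks}
\end{equation}
We now fix $n$ so that (\ref{eq:blockrate}) and (\ref{eq:kblocks}) hold. From here on, constants may depend on $n$.

\subsubsection{The design points}
At lags $k\ge1$, the difference between the autocovariances for two parameter values satisfies a linear recursion of order $2q$, by the Cayley--Hamilton theorem. So does any directional derivative of the autocovariance. Either sequence therefore vanishes identically if it vanishes at lags $0,\dots,2q$. By Assumption 3, the map $x\mapsto C_{2q+1}(x)$ is injective and has an injective derivative. Since $X$ is compact, its inverse is Lipschitz.

After $b$ blocks, each entry of $\hat\Gamma-C_{2q+1}(x)$ is a centered quadratic form in independent standardized Gaussian and uniform variables. Its matrix has Frobenius norm $O(b^{-1/2})$. The $L^4$ norm of such a form is at most a constant times this Frobenius norm, by the Hanson--Wright inequality \cite{RV}. The number of blocks before epoch $i$ is of order $i^3$. Hence, uniformly in $x$,
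\begin{equation}
\big(\E_x\|y_i-x\|^4\big)^{1/2}=O(i^{-3}).\label{eq:pilot}
\end{equation}
The announcements of the $y_i$ have rate zero. Property 2 now follows from (\ref{eq:blockrate}), (\ref{eq:pilot}) and the uniform continuity of $F_e$.

\subsubsection{Rest of the proof}
We must still handle the dependence between $y_i$ and the data of epoch $i$. For the analysis only, replace the state at the start of each epoch by an independent stationary copy, and keep the same noises. The resulting measurements in the epoch are stationary and independent of the past. Let $\xi_b'$ be the polynomial that defines $\xi_b$, evaluated at these measurements with the same design point and the same quantization errors.

The two sets of measurements differ by an exponentially decaying transient with bounded moments. So the sum of $\|\xi_b-\xi_b'\|$ over an epoch is $O(1)$ in $L^2$. Let $\mu_b$ be the mean of $\xi'_b$ given the history before its epoch. Then
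\[
\sum_{b\le k}(\xi_b-x)=\sum_{b\le k}(\xi_b'-\mu_b)+\sum_{b\le k}(\mu_b-x)+\sum_{b\le k}(\xi_b-\xi_b').
\]
The first $k$ blocks meet $O(k^{1/3})$ epochs, so the last sum is $O(k^{1/3})$ in $L^2$. In epoch $i$ we have $\mu_b-x=O(\|y_i-x\|^2)$. By (\ref{eq:pilot}), the middle sum is $O(\sum_ii^2i^{-3})=O(\log k)$ in $L^2$. In the first sum, the contributions of the epochs are martingale differences. By (\ref{eq:kblocks}) and (\ref{eq:pilot}), its mean square $J(x)$-norm is at most $k(d+\eps+o(1))/n$.

Since $x_k$ is the average of $\xi_1,\dots,\xi_k$, we obtain $nk\,\E_x\|x_k-x\|^2_{J(x)}\le d+\eps+o(1)$, uniformly in $x$. This is property 1. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:low}}
\label{app:low}

We may assume that the root is in $U^c$. Let $r$ hold the measurements of all $N$ slots, and let $\Pi$ be the list of all strings that cross the cut. The estimate is a function of $(\Omega,\Pi,r_{U^c})$. Let $S$ be the score (\ref{eq:score}) with $n=N$, and put $\bar S=\E_x[S\mid\Omega,\Pi,r_{U^c}]$.

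\subsubsection{An inequality at finite horizon}
Fix $x$, and put $B=A_N(x)^{U,U^c}$. Let $b_N(x)$ be the expected length of $\Pi$ in nats. We show that, for all $\lambda>0$,
\begin{equation}
b_N(x)+\frac\lambda2\,\E_x\|S-\bar S\|^2\ge\Psi_B(\lambda).\label{eq:finite}
\end{equation}

Write $\Theta$ for the state sequence. Given $(\Omega,\Theta)$, the vector $r$ is Gaussian with identity covariance. Given $\Omega$, each event $\{\Pi=\pi\}$ is the product of a set of values of $r_U$ and a set of values of $r_{U^c}$. Indeed, the event occurs exactly when each side, fed the incoming strings of $\pi$, produces the outgoing ones. Hence $r_U$ and $r_{U^c}$ are independent given $\mathcal G=(\Omega,\Theta,\Pi)$. Let $\mu,\mu'$ and $\Sigma,\Sigma'$ be their conditional means and covariances.

The Gaussian law has the largest entropy for a given covariance. So a law with covariance $\Sigma$ has relative entropy at least $\frac12\varphi(\Sigma)$ with respect to any Gaussian law with identity covariance. Conditioning on $\{\Pi=\pi\}$ produces relative entropy $-\log\mathsf P(\Pi=\pi\mid\Omega,\Theta)$. Averaging and using Kraft's inequality, we get
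\begin{equation}
b_N(x)\ge H(\Pi\mid\Omega,\Theta)\ge\tfrac12\E_x[\varphi(\Sigma)+\varphi(\Sigma')].\label{eq:ent}
\end{equation}

Put $\chi_\ell=(r_U-\mu)^TB_\ell(r_{U^c}-\mu')$. Given $\mathcal G$, the variable $S_\ell-\bar S_\ell-\chi_\ell$ is a function of $r_U$ plus a function of $r_{U^c}$, both square integrable. By conditional independence, $\chi_\ell$ is orthogonal to each of them. Therefore
\begin{equation}
\E_x\|S-\bar S\|^2\ge\sum_\ell\E_x\chi_\ell^2=\E_x\sum_\ell\tr(\Sigma B_\ell\Sigma'B_\ell^T).\label{eq:var}
\end{equation}
Inequality (\ref{eq:finite}) follows from (\ref{eq:ent}), (\ref{eq:var}) and (\ref{eq:psi}).

\subsubsection{From estimation error to score error}
We follow the proof of the van Trees inequality \cite{GL}. Fix $\lambda$ and $\eta$, take protocols that satisfy (\ref{eq:ach}), and put $J_*=J(x^*)$. Shrink $\mathcal B$ so that it lies in $X$ and, on $\mathcal B$,
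\[
\tr(J_*^{-1}J(x))\le d+\eta,\qquad J(x)^{-1}\preceq(1+\eta)J_*^{-1},\qquad F_U(\lambda;x)\ge F_U(\lambda;x^*)-\eta .
\]
Projecting $\hat x_N$ onto $X$ in the $J_*$-norm does not increase its error, so we may assume that it is bounded.

Draw $x$ from a smooth density $f$ with compact support in $\mathcal B$ and finite Fisher information. Put $Y=J(x)^{1/2}S$ and $\bar Y=J(x)^{1/2}\bar S$. Integration by parts in $x$ gives $\E[(\hat x_N-x)^T(Y+\nabla\log f)]=d$. We may replace $Y$ by $\bar Y$ here, because $\hat x_N$ is a function of $(\Omega,\Pi,r_{U^c})$. Hence
\begin{align*}
2d&\le N\E\|\hat x_N-x\|_{J_*}^2+N^{-1}\E\|\bar Y+\nabla\log f\|^2_{J_*^{-1}}\\
&=N\E\|\hat x_N-x\|_{J_*}^2+N^{-1}\E\|Y\|^2_{J_*^{-1}}-N^{-1}\E\|Y-\bar Y\|^2_{J_*^{-1}}+O(1/N).
\end{align*}
In the limit, the first two terms on the right are at most $d+\eps+\eta$ and $d+\eta$. Thus
\[
\limsup_{N\to\infty}N^{-1}\E\|S-\bar S\|^2\le(1+\eta)(\eps+2\eta).
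\]
Now integrate (\ref{eq:finite}) against $f$, divide by $N$, and apply Lemma~\ref{lem:F}. This gives
\[
\sum_{e\text{ joining }U\text{ to }U^c}(\rho_e+\eta)+\frac\lambda2(1+\eta)(\eps+2\eta)\ge F_U(\lambda;x^*)-\eta .
\]
Letting $\eta\to0$ proves the first inequality of the theorem. The second is the choice $\lambda=1/\eps$. \hfill$\blacksquare$

\subsection{Proofs of the Extensions}
\label{app:ext}

\subsubsection{Proof of Theorem~\ref{thm:graph}}
On a cycle, delete a link $e_0$ of least rate. The cut defined by a link $e$ of the remaining path is crossed only by $e$ and $e_0$. So $F_e(K/\eps)\le\rho_e+\rho_{e_0}\le2\rho_e$, and Theorem~\ref{thm:up} applies to the path.

For a general network we use the following theorem of R\"acke \cite{Racke}. For any graph with $m$ vertices and link capacities $\rho_e$, there is a random tree whose leaves are the vertices. Each inner node of the tree is placed at a vertex, and each tree edge is assigned a path between the places of its ends. If each tree edge sends along its path the total capacity of the cut that it defines, then the expected load on every link $e$ is $O(\log m)\rho_e$.

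After inner nodes of degree at most two are suppressed, the tree has at most $2m$ nodes. Regard the inner nodes as sensors without measurements. The proof of Theorem~\ref{thm:up} then applies with $2m$ in place of $m$, which turns $K$ into $2^{17}K$. By hypothesis, each tree edge needs no more than the capacity of its cut.

Draw a new tree from $\Omega$ for each epoch, route the messages along the assigned paths, and announce the design points on all links. The bounds for an epoch hold conditionally on its tree. So the error bound is unchanged, and the expected rates are at most the expected loads, up to an arbitrarily small amount. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:one}}
For $M\succeq0$, the minimum of $\varphi(\Sigma)+\tr(\Sigma M)$ is $\log\det(I+M)$. So fixing $\Sigma'=I$ in (\ref{eq:psi}) gives
\[
\Psi_B^\to(\lambda)=\tfrac12\log\det P,\qquad P=I+\lambda\sum_\ell B_\ell B_\ell^* .
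\]
Parts 3 and 4 of Lemma~\ref{lem:dyson} hold for $\Psi^\to$, with $\nu=\tr(I-P^{-1})=\lambda\sum_\ell\tr(P^{-1}B_\ell B_\ell^*)$. Part 1 of Lemma~\ref{lem:F} follows as before. At each frequency $\nu\le\kappa_e^\to$, which bounds the slope of $F_e^\to$. A nonzero minor of order $\kappa_e^\to$ gives $F_e^\to(\lambda)=\frac12\kappa_e^\to\log\lambda+O(1)$, as in part 3.

For the lower bound, return to Appendix~\ref{app:low}. Since $r_U$ and $r_{U^c}$ are independent given $(\Omega,\Theta)$,
\[
\tfrac12\E\varphi(\Sigma')\le I(r_{U^c};\Pi\mid\Omega,\Theta)\le H(\Pi\mid\Omega,r_U).
\]
The right side is at most the expected traffic into $U$, which is $O(\eta N)$. For a scalar $t>0$ we have $\varphi(t)\ge(\sqrt t-1)^2$, so $|t-1|\le\varphi(t)+2\sqrt{\varphi(t)}$. Hence $\Sigma'-I$ has expected trace norm $O(\sqrt\eta N)$.

Add (\ref{eq:ent}) to $\lambda/2$ times (\ref{eq:var}), and minimize over $\Sigma$ alone. The left side of (\ref{eq:finite}) is then at least $\frac12\E\log\det(I+\lambda\sum_\ell B_\ell\Sigma'B_\ell^T)$. On matrices above $I$, the function $\log\det$ is $1$-Lipschitz in trace norm. So (\ref{eq:finite}) holds with right side $\Psi_B^\to(\lambda)-O(\sqrt\eta N)$, and the rest of the proof is unchanged.

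For the upper bound, double $\lambda$. Use the matrix $P$ above for each message toward the root. Use the identity for each message away from the root, so that this message is empty. The inequality $(P_{uv})^{U_{wu},U_{wu}}\preceq P_{wu}$ needed for (\ref{eq:err}) now follows directly from the definitions.

Each term of (\ref{eq:rem}) contains the error of a message toward the root, and the other error has covariance at most $2\beta m^2I$. Since $\nu\le mpn$, the bound (\ref{eq:loss}) still holds. In place of (\ref{eq:len}), the length is at most $\Psi^\to(\lambda)+\nu\log(512\beta m^2)\le\Psi^\to(K/\eps)$. Only the design points travel away from the root, and they have rate zero. \hfill$\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm:bc}}
Let $B$ be the tuple $(A_{\ell,n}^{[ij]})$. The proofs of parts 1 and 3 of Lemma~\ref{lem:F} apply to $F_*$ without change.

For the lower bound, take $n=N$ and let $\Pi$ be the whole transcript. Given $(\Omega,\Theta,\Pi)$, all the sensors are independent. Let $\mu_i$ be their conditional means, and let $\Sigma$ be their block diagonal conditional covariance. As in (\ref{eq:ent}), the expected length of $\Pi$ is at least $\frac12\E\varphi(\Sigma)$. In (\ref{eq:var}), use
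\[
\chi_\ell=\sum_{i<j}(r_i-\mu_i)^TA_{\ell,N}(r_j-\mu_j).
\]
Its terms are orthogonal to each other and to every function of one sensor's data. The left side of (\ref{eq:finite}) is therefore at least
\[
\tfrac14\E\Big[2\varphi(\Sigma)+\lambda\sum_\ell\sum_{i\ne j}\tr\big(\Sigma A_{\ell,N}^{[ij]}\Sigma A_{\ell,N}^{[ji]}\big)\Big]\ge\tfrac12\Psi_B(\lambda).
\]
The rest of Appendix~\ref{app:low} is unchanged.

For the upper bound, note that $B$ is closed under transposition. Uniqueness in (\ref{eq:dyson}) gives $P=P'$, and the equation shows that $P$ is block diagonal. Sensor $i$ quantizes $r_i$ as in (\ref{eq:msg}), using the $i$th block of $P$, and broadcasts the result. Let $a_i$ be its error. Replace (\ref{eq:bethe}) by
\[
\hat Q=\sum_iQ\Big(r-\sum_{j\ne i}a_j\Big)-(m-1)\,Q\Big(r-\sum_ja_j\Big).
\]
Each term is known to some sensor, and expansion gives $\hat Q_\ell-Q_\ell(r)=-\sum_{i<j}a_i^TA_{\ell,n}a_j$.

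The covariance of $a_i$ is at most $2\beta$ times the $i$th block of $P^{-1}$. So each term has variance, summed over $\ell$, at most $8\beta^2\nu/\lambda$, where $\nu\le mpn$. This gives (\ref{eq:loss}). The total length of the messages is at most $\frac12\log\det P+\nu\log(512\beta m^2)$. This is half the quantity in (\ref{eq:len}), so it is at most $\frac12\Psi_B(K/\eps)$. The rest of Appendix~\ref{app:up} is unchanged. \hfill$\blacksquare$

\end{document}
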